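# Viscosity and Mesh Independent Convergence of the SIMPLER Preconditioning for Channel Flows without Trapped Streamlines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SIMPLER preconditioner, with exact inner solves, is analyzed for the steady Oseen equations, discretized by the upwind scheme on a uniform staggered grid in a straight $d$-dimensional channel. The wind is any divergence-free Lipschitz field that enters at one end, leaves at the other and has no trapped streamline. In particular it does not vanish, even on a wall.

For periodic or free-slip sides, flux inflow and parallel outflow conditions, and the central stencil coefficient as diagonal, we prove that the eigenvalues stay away from $0$ and that the $k$-th farthest from $1$ is within $Ck^{-1/(d+1)}$ of it. GCR on the divergence-free velocities converges superlinearly. The constants are independent of the mesh size $h$ and of the viscosity $\nu\in[0,1]$.

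For Dirichlet inflow, Neumann outflow and, if $d=2$, Dirichlet side walls, we prove uniform eigenvalue bounds and a uniform linear rate in an energy norm, provided $\nu=O(h)$. In both cases GCR-SIMPLER reduces the residual of the full system by a factor $\varepsilon$ in $O(\log(1/(h\varepsilon)))$ steps.

**Key words.** SIMPLER preconditioner, Oseen equations, eigenvalue clustering, Reynolds robustness, unique continuation.

**AMS subject classification.** 65F08, 65F10, 65N22

## 1 Introduction.

We consider the linear system

$$\begin{pmatrix}Q&G\\G^T&O\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix},\qquad Q\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times m},\tag{1.1}$$

which arises when the steady Oseen equations $-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f$, $\operatorname{div}u=0$ are discretized on a staggered grid of mesh size $h$.

In [19], Patankar's SIMPLE and SIMPLER algorithms [17] were used as preconditioners for GCR. They need only momentum solves and pressure Poisson solves. In [13], Li and Vuik expressed the spectrum of the SIMPLER preconditioned matrix through a Schur complement on the divergence-free velocities. They observed that the eigenvalues cluster around $1$, away from the origin, and that SIMPLER needs far fewer steps than SIMPLE. Their formulas leave open whether this persists as $h$ and $\nu$ tend to zero.

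SIMPLER is closely related [18] to the BFBt and least-squares commutator preconditioners [5, 6]. For a constant wind these are exact in the periodic case [5], and the underlying commutation can be made exact at an inflow boundary [7]. For a variable wind, the eigenvalue bounds for such preconditioners deteriorate as $\nu\to0$; see [16]. Augmented Lagrangian methods have viscosity independent bounds when the augmentation is of order $1/\nu$ [2], but they require a special solver for a nearly singular coupled velocity block [9]. We know of no earlier bound for SIMPLER, or for the commutator preconditioners, that is uniform in $h$ and $\nu$ for steady problems with a general class of variable winds.

In this paper we prove such bounds in a straight channel, for every divergence-free Lipschitz wind whose streamlines all lead from the inflow to the outflow. The wind need not be close to a constant. In two dimensions the condition only means that there is no stagnation point.

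* With the boundary conditions and diagonal of Example 6.1, the eigenvalues cluster at $1$ and the convergence is superlinear, uniformly for $0\le\nu\le1$ (Theorem 5.2).
* With the Dirichlet and Neumann conditions of Example 6.2, the eigenvalues are bounded away from $0$ and $\infty$ and the convergence is linear, uniformly for $\nu=O(h)$ (Theorem 5.1).
* These rates refer to the iteration on divergence-free velocities. On the full system at most $O(\log(1/h))$ steps are added (Corollary 5.3), whereas GCR-SIMPLE can need $ch^{-1/2}$ steps to halve the residual (Example 6.3).

The commutator neglected by SIMPLER is bounded, but it is not small. It is, however, multiplied by $Q^{-1}$, which behaves like a Volterra operator when nothing is trapped. This gives the clustering. A unique continuation argument keeps the remaining eigenvalues away from the origin.

Below, $A$ is the matrix in (1.1) and $\sigma(\cdot)$ is the spectrum. By GCR we mean the minimal residual Krylov method, to be implemented as GMRES in case of breakdown. All inner solves are exact. The positive constants $c,C$ depend only on the channel and on the number $L$ in Section 2.2. We always assume $h\le h_0$, where $h_0$ depends on the same data.

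## 2 Description of the SIMPLER preconditioned matrix and of the discrete problem.

### 2.1 Reduction to the divergence-free velocities.

Let $D$ be a positive diagonal matrix, classically $\operatorname{diag}(Q)$, and let $R=-G^TD^{-1}G$. The SIMPLER preconditioned matrix of [13] is $\widetilde A=AP^{-1}$, where

$$P^{-1}=B_RM_R^{-1}-B_RM_R^{-1}AM_L^{-1}B_L+M_L^{-1}B_L,$$

$$B_R=B_L^T=\begin{pmatrix}I&-D^{-1}G\\O&I\end{pmatrix},\quad M_R=\begin{pmatrix}Q&O\\G^T&R\end{pmatrix},\quad M_L=\begin{pmatrix}Q&G\\O&R\end{pmatrix}.$$

Put

$$Z=\ker G^T,\quad Y=\operatorname{ran}(D^{-1}G),\quad \Pi_Y=-D^{-1}GR^{-1}G^T,\quad \Pi_Z=I-\Pi_Y.$$

The matrices $\Pi_Y,\Pi_Z$ are the $D$-orthogonal projectors onto $Y,Z$. In particular $\Pi_Y^T=D\Pi_YD^{-1}$. Formula (2.7) of [13] reads

$$\mathcal E:=I-P^{-1}A=\begin{pmatrix}\Pi_ZQ^{-1}\Pi_Y^T(Q-D)&O\\ *&O\end{pmatrix}.\tag{2.1}$$

The upper left block maps into $Z$. Denote its restriction to $Z$ by $E$, and set $T=I-E$. Then

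$$E=\Pi_ZQ^{-1}\Pi_Y^TQ|_Z,\qquad T=\Pi_ZQ^{-1}\Pi_Z^TQ|_Z .$$

So the eigenvalues of $\widetilde A$ are $1$, taken $2m$ times, and those of $T$. This is Proposition 3.1 of [13].

If $G^Tu^0=b_2$, then the velocity in (1.1) solves the *reduced system*

$$T(u-u^0)=\Pi_ZQ^{-1}\Pi_Z^T(b_1-Qu^0).\tag{2.2}$$

A product with $T$ costs one solve with $Q$ and two with $R$. One more solve with $R$ recovers the pressure.

### 2.2 The discrete problem.

Let $d\in\{2,3\}$ and $\Omega=(0,\ell)\times\mathbb T$, where $\mathbb T$ is a rectangular torus of dimension $d-1$. Side walls will be obtained by reflection in Section 6. Divide $\Omega$ into cubes of side $h$, and let $\Lambda$ be the set of their centres.

Pressures and velocity components are functions on $\Lambda$, with $y_i(x)$ attached to the face $x+\frac h2e_i$. All grid functions are extended by zero beyond the two ends. We write

$$\langle p,q\rangle=h^d\sum_\Lambda pq,\qquad \|p\|^2=\langle p,p\rangle,\qquad \|p\|_\Gamma^2=h^{d-1}\sum_\Gamma p^2,$$

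where $\Gamma$ is a union of grid layers, and likewise for velocities. The first and last layers in the $x_1$ direction form $\Gamma_0$. Define

$$(G_jp)(x)=\frac{p(x+he_j)-p(x)}h,\qquad Gp=(G_jp)_j,\qquad \operatorname{curl}y=(G_iy_j-G_jy_i)_{i<j}.$$

The matrices $G_j$ commute, so $\operatorname{curl}G=0$. Also, $G_i^T$ commutes with $G_j$ unless $i=j=1$, and $[G_1^T,G_1]$ is diagonal and supported on $\Gamma_0$. Hence $H=GG^T+\operatorname{curl}^T\operatorname{curl}$ is a componentwise difference Laplacian:

$$|y|_H^2:=\|G^Ty\|^2+\|\operatorname{curl}y\|^2=\sum_i\Big(\|G_i^Ty_i\|^2+\sum_{j\ne i}\|G_jy_i\|^2\Big).$$

For neighbours $x\sim x'$, at least one of which is in $\Lambda$, let $f_i(x,x')=-f_i(x',x)$ be the wind flux per unit area from the control volume of $y_i(x)$ to that of $y_i(x')$. With $a^\pm=\max(\pm a,0)$, the upwind scheme is

$$(Wy)_i(x)=\frac1h\sum_{x'\sim x}f_i(x',x)^+\big(y_i(x)-y_i(x')\big),\qquad Q_0=W+\nu H,\quad 0\le\nu\le1 .$$

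Put $|y|_0^2=\langle Q_0y,y\rangle$ and $|y|_Q^2=\langle Qy,y\rangle$. We make three assumptions, with a fixed $L\ge1$.

**(A1)** The wind is divergence-free, $\|w\|_{W^{1,\infty}}\le L$, and $w_1\ge1/L$ at both ends. There is a function $\psi\ge0$ on $\mathbb R\times\mathbb T$ with $\|\psi\|_{C^2}\le L$ and $w\cdot\nabla\psi\le-1$ in $\Omega$. For $x\in\Lambda$,

$$\sum_{x'\sim x}f_i(x,x')=0,\qquad |f_i(x,x\pm he_j)\mp w_j(x)|\le Lh .$$

**(A2)** $Q=Q_0+Q_1+Q_w$, where $Q_1,Q_w$ are symmetric and

$$L^{-1}|y|_0^2\le\langle(Q_0+Q_1)y,y\rangle\le L|y|_0^2 .$$

Either $Q_w=O$, and we put $\Gamma_w=\emptyset$, or the following holds: $d=2$, $\nu\le Lh$, and $\langle Q_wy,y\rangle=\gamma\|y_1\|_{\Gamma_w}^2$ with $0\le\gamma\le L$. Here $\Gamma_w$ consists of at most four rows $x_2=\text{const}$, on which $w_1\ge1/L$ and $|w_2|\le Lh$.

**(A3)** $D^{-1}=(I+\theta)D_0^{-1}$ with diagonal $D_0$ and $\theta$. For some $\kappa\in[1,Lh^{-2}]$, the diagonal entries of $D_0/\kappa$ lie in $[1/L,L]$. Any two of them that belong to the same cell or to adjacent cells differ by at most $Lh^2/(h+\nu)$. Either $\theta=O$, or

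$$\nu\le Lh,\qquad L^{-1}I\le I+\theta\le LI,\qquad \|\theta y\|^2\le Lh|y|_Q^2\quad\text{for all }y.$$

The terms $Q_1$ and $Q_w$ change the boundary conditions, and $\theta$ accounts for the boundary entries of $\operatorname{diag}(Q)$. Section 6 verifies the assumptions in standard cases.

*Remark 2.1.* A function $\psi$ exists, for some $L$, exactly when every point of $\overline\Omega$ lies on a streamline issuing from the inflow. Necessity is clear. Conversely, extend $w$ beyond the ends independently of $x_1$. The travel time $t(x)$ from the inflow is then locally Lipschitz, with $w\cdot\nabla t=1$. A mollification of $\text{const}-2t$, cut off outside $\Omega$, will do. Such weights are well known for scalar convection-diffusion problems [1].

For $d=2$ the condition is equivalent to $w\ne0$ on $\overline\Omega$. Indeed, if $w\neq0$, a trapped streamline produces a closed one by the Poincaré–Bendixson theorem. A closed streamline either encloses a zero of $w$ or blocks the positive net flux through the channel.

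### 2.3 Elementary estimates.

Define the energy norm and, for a subspace $X$, its dual by

$$\|y\|_V^2=\|y\|^2+|y|_Q^2,\qquad \|g\|_{X'}=\max_{0\ne y\in X}\langle g,y\rangle/\|y\|_V .$$

For $0<\varepsilon\le1$, partition $\Lambda$ into at most $C\varepsilon^{-d}$ boxes of diameter at most $\varepsilon$. Let $\mathcal M_\varepsilon$ replace a function by its box means. The standard discrete Poincaré and trace inequalities give, for any layer $\Gamma$,

$$\|y\|\le C|y|_H,\qquad \|y\|_\Gamma^2\le C\|y\|\,|y|_H,\qquad \|y-\mathcal M_\varepsilon y\|\le C\varepsilon|y|_H.\tag{2.3}$$

The same holds for a pressure $q$, with $\|Gq\|$ in place of $|y|_H$.

From $2a(a-b)=(a-b)^2+a^2-b^2$ and the conservation of the fluxes we get, for any weight $\omega$ defined on $\mathbb R\times\mathbb T$,

$$\begin{aligned}2\langle Wy,\omega y\rangle={}&h^{d-1}\sum_i\sum_{(x',x)}f_i(x',x)^+\omega(x)\big(y_i(x)-y_i(x')\big)^2\\&+h^{d-1}\sum_i\sum_{x\in\Lambda}y_i(x)^2\sum_{x'\sim x}f_i(x,x')^+\big(\omega(x)-\omega(x')\big).\end{aligned}\tag{2.4}$$

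The first sum runs over ordered pairs of neighbours, including those that cross the ends. Taking $\omega=1$ gives

$$c\|y\|_{\Gamma_0}^2+\nu|y|_H^2\le|y|_0^2\le L|y|_Q^2,\qquad |y|_Q^2\le C(h+\nu)|y|_H^2+C\|y\|_{\Gamma_0\cup\Gamma_w}^2 .\tag{2.5}$$

Each of the matrices $S=Q+Q^T,\ Q-Q_0,\ Q-W$ is symmetric and satisfies $|\langle Sy,y\rangle|\le C|y|_Q^2$. By polarization,

$$|\langle Sy,\zeta\rangle|\le C|y|_Q|\zeta|_Q .\tag{2.6}$$

Scaling $D$ does not change $T$, so we take $\kappa=1$ until Section 5.4. Note that $\|\Pi_Y\|+\|\Pi_Z\|\le C$.

## 3 Estimates for the coupling between the two velocity spaces.

In this section $\theta=O$. Call a matrix *local* if its entries are bounded by $C$ and it couples only points at distance at most $Ch$. Local matrices have bounded norm. The commutators of $G_j$ and $G_j^T$ with multiplication by a Lipschitz function are local.

### 3.1 The commutator.

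Let $\delta(x)$ be the entry of $D$ for $y_1(x)$, and put $\alpha_j=w_j^+/\delta$, $\beta_j=w_j^-/\delta$. These grid functions are uniformly Lipschitz, and $\beta_1=0$ near both ends. Define

$$F_c=-\sum_j(G_j^T\alpha_j+G_j\beta_j),\qquad F=F_c+\nu G^TG\delta^{-1}.$$

By (A1), $W$ differs by a local matrix from $-\sum_j(w_j^+G_j^T+w_j^-G_j)$, acting componentwise. The entries of $Q_0$ are $O((h+\nu)/h^2)$, and neighbouring entries of $D^{-1}$ differ by $O(h^2/(h+\nu))$. Therefore $D^{-1}Q_0$ differs by a local matrix from

$$F_c+\nu G\delta^{-1}G^T+\nu\operatorname{curl}^T\delta^{-1}\operatorname{curl}.$$

The last term is annihilated by $G^T$. For the first, since $[G_1^T,G_1]\beta_1=O$, we have

$$G^TF_cy-F_cG^Ty=-\sum_{i,j}\big(G_j^T[G_i^T,\alpha_j]+G_j[G_i^T,\beta_j]\big)y_i .$$

Now $G_jg=-G_j^T\big(g(\cdot+he_j)|_\Lambda\big)$ if $j\ge2$, and also if $j=1$ and $g$ vanishes on the first layer. The function $[G_i^T,\beta_1]y_i$ does vanish there. So the right-hand side is $G^T$ applied to a local matrix times $y$. It follows that

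$$G^TD^{-1}Q_0=FG^T+G^TK,\qquad K\text{ local}.\tag{3.1}$$

Equivalently, for every $y$ and every $v=D^{-1}Gq\in Y$,

$$\langle Q_0y,v\rangle=\langle G^Ty,F^Tq\rangle+\langle Ky,Dv\rangle .\tag{3.2}$$

Together with (2.6) this gives

$$|\langle Qz,v\rangle|+|\langle Qv,z\rangle|\le C\|z\|_V\|v\|_V\qquad(z\in Z,\ v\in Y).\tag{3.3}$$

### 3.2 A multiplier.

Take $\omega=\psi$ in (2.4). The innermost sum in the second line is $h(-w\cdot\nabla\psi+O(h))$, so $\langle Wy,\psi y\rangle\ge\frac14\|y\|^2$. The product rule, applied to the sums of squares that make up $|\cdot|_0^2$, gives $\|\psi y\|_V\le C\|y\|_V$. Hence $|\langle(Q-W)y,\psi y\rangle|\le C|y|_Q\|y\|_V$ by (2.6). With $\phi=\psi+C_0$ and $C_0$ large, we obtain

$$\langle Qy,\phi y\rangle\ge c\|y\|_V^2,\qquad \|\phi y\|_V\le C\|y\|_V .\tag{3.4}$$

In particular $Q$ is nonsingular and $\|Q^{-1}\|\le C$.

Multiplication by $\phi$ almost preserves $Z$ and $Y$. For $z\in Z$ and $v\in Y$, put $r=\Pi_Y\phi z$ and $r'=\Pi_Z\phi v$. Then

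$$G^Tr=[G^T,\phi]z,\qquad \operatorname{curl}Dr=0,\qquad G^Tr'=0,\qquad \operatorname{curl}Dr'=[\operatorname{curl},\phi]Dv .$$

Since $\operatorname{curl}D-\delta\operatorname{curl}$ is local, $|r|_H\le C\|z\|$ and $|r'|_H\le C\|v\|$. By (2.3) and (2.5),

$$\|r\|_V^2\le C(h+\nu)|r|_H^2+C\|r\|\,|r|_H,$$

and likewise for $r'$. Therefore

$$\|\Pi_Y\phi z\|_V^2+\|\Pi_Z\phi v\|_V^2\le C(\varepsilon+h+\nu)(\|z\|^2+\|v\|^2)\tag{3.5}$$

in the following sense. With $\varepsilon=1$ it holds for all $(z,v)$. With $0<\varepsilon<1$ it holds on a subspace of $Z\times Y$ of codimension at most $C\varepsilon^{-d}$, given by $\mathcal M_\varepsilon r=\mathcal M_\varepsilon r'=0$.

### 3.3 The projectors in the energy norm.

Next we show that, for all $y$,

$$\|\Pi_Yy\|_V+\|\Pi_Zy\|_V\le C\mathcal N,\qquad \mathcal N:=\|y\|_V+\|Qy\|_{Y'} .\tag{3.6}$$

Write $y=z+v$ with $z\in Z$ and $v=D^{-1}Gq$. For $\tilde v\in Y$, (3.2) and (2.6) give

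$$|\langle Q_0v,\tilde v\rangle|=|\langle Qy,\tilde v\rangle-\langle(Q-Q_0)y,\tilde v\rangle-\langle Kz,D\tilde v\rangle|\le C\mathcal N\|\tilde v\|_V .\tag{3.7}$$

Thus $|v|_0^2\le C\mathcal N\|v\|_V$, and it suffices to prove $\|v\|_V\le C(\mathcal N+|v|_0)$. This is immediate if $Q_w=O$. Otherwise we must bound $\|v_1\|_\Gamma$, where $\Gamma=\Gamma_w$.

We have

$$F^Tq=-\sum_j(\alpha_jG_jq+\beta_jG_j^Tq)+\nu\delta^{-1}G^TDv.$$

On $\Gamma$, $\alpha_1\ge c$, $\beta_1=0$ and $\alpha_2,\beta_2=O(h)$. Since $\nu\le Lh$, we also have $\nu\|G^TDv\|_\Gamma\le C\nu h^{-1/2}|v|_H\le C|v|_0$. So every $v=D^{-1}Gq$ satisfies

$$\|F^Tq+\alpha_1G_1q\|_\Gamma\le C(\|v\|+|v|_0).\tag{3.8}$$

We estimate $F^Tq$ on $\Gamma$ by duality. Given $g$ supported on $\Gamma$, let $\tilde v=D^{-1}G\tilde q$ solve $G^T\tilde v=g/h$. Testing with $\tilde q$ and using (2.3) gives $\|\tilde v\|\le C\|g\|_\Gamma$. Hence

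$$G^TG\tilde q=\delta g/h+e,\qquad \|e\|\le C\|g\|_\Gamma.$$

The matrix $\Theta=(G_1^TG_1)^{1/2}\ge cI$ acts along the rows and commutes with $G_2$. Put

$$\mathcal I=\langle G^TG\tilde q,\Theta\tilde q\rangle=\|\Theta^{3/2}\tilde q\|^2+\|G_2\Theta^{1/2}\tilde q\|^2 .$$

Expand $\tilde q$ in eigenvectors of $\Theta$. To the coefficient $a(x_2)$ belonging to the eigenvalue $\mu$, apply the one-dimensional inequality $\max|a|^2\le C(\mu\|a\|^2+\mu^{-1}\|G_2a\|^2)$. Summation gives $\|\Theta\tilde q\|_\Gamma^2+\|\Theta\tilde q\|^2\le C\mathcal I$. The equation for $\tilde q$ now yields $\mathcal I\le C\|g\|_\Gamma\mathcal I^{1/2}$, so

$$\|G_1\tilde q\|_\Gamma=\|\Theta\tilde q\|_\Gamma\le C\|g\|_\Gamma .$$

By (3.2) and (3.8), both applied to $\tilde v$, we get $|\tilde v|_0^2\le C\|g\|_\Gamma(\|g\|_\Gamma+|\tilde v|_0)$. Altogether $\|\tilde v\|_V\le C\|g\|_\Gamma$.

Now choose $g=F^Tq$ on $\Gamma$. By (3.2), (3.7) and $|\langle(Q_0+Q_0^T)v,\tilde v\rangle|\le2|v|_0|\tilde v|_0$,

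$$\|g\|_\Gamma^2=\langle Q_0\tilde v,v\rangle-\langle K\tilde v,Dv\rangle\le C(\mathcal N+|v|_0)\|g\|_\Gamma .$$

Then (3.8) gives $\|v_1\|_\Gamma\le C(\mathcal N+|v|_0)$, as required. We have proved:

**Proposition 3.1.** *Under (A1)–(A3) with $\theta=O$, the identity (3.1) and the estimates (3.3)–(3.6) hold.*

## 4 Uniform invertibility of the diagonal blocks.

The aim of this section is the pair of estimates

$$\|z\|_V\le C\|Qz\|_{Z'}\quad(z\in Z),\qquad \|v\|_V\le C\|Qv\|_{Y'}\quad(v\in Y).\tag{4.1}$$

The first is the stability of (1.1). The second prevents the preconditioner from degenerating.

### 4.1 Unique continuation along streamlines.

Let $U\subset\mathbb R^d$ be open and let $w$ be Lipschitz. Suppose that a vector field $\xi\in L^2_{\rm loc}(U)$ and a function $\pi\in H^1_{\rm loc}(U)$ satisfy

$$\Delta\pi=\operatorname{div}\Phi,\qquad |\Phi|\le C|\xi|,\qquad |(w\cdot\nabla)\xi|\le C(|\nabla\pi|+|\xi|),\tag{4.2}$$

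with derivatives taken as distributions. Put $\mathcal F=\operatorname{supp}\xi\cup\operatorname{supp}\pi$. In this subsection, constants may depend on all these data, but not on the parameter $\tau$ below.

Bony's theorem [3, Théorème 2.1] states that a relatively closed set $\mathcal F\subset U$ contains every integral curve of $w$ in $U$ that meets it, under the following condition: $w(x_0)\cdot(x_0-x_*)=0$ whenever $x_0\in\mathcal F$ lies on the boundary of an open ball in $U\setminus\mathcal F$ with centre $x_*$.

Suppose this condition fails. After shrinking the ball, its closure meets $\mathcal F$ only at $x_0$. Put

$$\varphi(x)=e^{-\mu|x-x_*|^2}-e^{-\mu|x_0-x_*|^2},\qquad \|g\|_\tau=\|e^{\tau\varphi}g\|_{L^2}.$$

Choose a small ball $\mathcal O$ about $x_0$ on whose closure $w\cdot\nabla\varphi\ne0$. For a fixed large $\mu$, the classical Carleman estimate [12, §3] says that $\tau^{3/2}\|g\|_\tau\le C\|\Delta g\|_\tau$ for all $g\in C_c^\infty(\mathcal O)$ and all large $\tau$.

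Let $\chi\in C_c^\infty(\mathcal O)$ equal $1$ near $x_0$. On $\mathcal F\cap\operatorname{supp}\nabla\chi$ we have $\varphi\le-\varepsilon$ for some $\varepsilon>0$. Hence

$$\Delta(\chi\pi)=\operatorname{div}(\chi\Phi)+f_0,\qquad\|f_0\|_\tau\le Ce^{-\varepsilon\tau}.\tag{4.3}$$

We need the Carleman estimate for a right-hand side in divergence form, as in [10], and obtain it by duality. By the Hahn–Banach theorem there is a $\zeta$ with $\Delta\zeta=e^{2\tau\varphi}\chi\pi$ in $\mathcal O$ and $\|\zeta\|_{-\tau}\le C\tau^{-3/2}\|\chi\pi\|_\tau$. Caccioppoli's inequality gives $\|\nabla\zeta\|_{-\tau}\le C\tau^{-1/2}\|\chi\pi\|_\tau$ on $\operatorname{supp}\chi$. Testing (4.3) first with $\zeta$ and then with $e^{2\tau\varphi}\chi\pi$, we get

$$\tau\|\chi\pi\|_\tau+\|\nabla(\chi\pi)\|_\tau\le C\tau^{1/2}\big(\|\chi\xi\|_\tau+e^{-\varepsilon\tau}\big).$$

Next, multiply $(w\cdot\nabla)(\chi\xi)$ by $e^{2\tau\varphi}\chi\xi$ and integrate by parts, as Friedrichs' mollifier lemma permits. Since $w\cdot\nabla\varphi$ has a fixed sign, for large $\tau$ we find

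$$\tau\|\chi\xi\|_\tau\le C\|(w\cdot\nabla)(\chi\xi)\|_\tau\le C\big(\|\nabla(\chi\pi)\|_\tau+\|\chi\xi\|_\tau+e^{-\varepsilon\tau}\big).$$

The last two displays give $\|\chi\xi\|_\tau+\|\chi\pi\|_\tau\le Ce^{-\varepsilon\tau}$. Letting $\tau\to\infty$, we see that $\xi$ and $\pi$ vanish near $x_0$, a contradiction. This proves:

**Proposition 4.1.** *If (4.2) holds, then $\operatorname{supp}\xi\cup\operatorname{supp}\pi$ contains every integral curve of $w$ in $U$ that meets it.*

### 4.2 Passage to the limit.

Let $\theta=O$, and let $X$ be $Z$ or $Y$. If the corresponding estimate in (4.1) fails for every choice of $C$ and $h_0$, there is a sequence of problems with $h\to0$ and vectors $\xi_h\in X$ such that

$$\|\xi_h\|_V=1,\qquad\|Q\xi_h\|_{X'}\to0 .$$

Then $|\xi_h|_Q\to0$ and $\|\xi_h\|\to1$. By (2.3) and (2.5), $\nu\to0$ and $\|\xi_h\|_{\Gamma_0}\to0$.

*Step 1: a nonzero limit.* Define $g_h$ by

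$$\langle g_h,y\rangle=\langle Q_0\xi_h,\Pi_Yy\rangle\ \text{ if }X=Z,\qquad \langle g_h,y\rangle=-\langle Q_0\Pi_Zy,\xi_h\rangle\ \text{ if }X=Y.$$

By (3.2), $\|g_h\|\le C$. By (2.6),

$$|\langle Q\xi_h-g_h,y\rangle|\le o(1)\big(\|\Pi_Yy\|_V+\|\Pi_Zy\|_V\big).\tag{4.4}$$

As $g_h$ is orthogonal to $X$, there are $z_h\in Z$ and a pressure $p_h$ with

$$(\xi_h,g_h)=(z_h,Gp_h)\ \text{ if }X=Z,\qquad (\xi_h,g_h)=(D^{-1}Gp_h,Dz_h)\ \text{ if }X=Y .$$

Take $y=\phi\xi_h$ in (4.4). By (3.4) and (3.5),

$$c\le\langle g_h,\phi\xi_h\rangle+o(1)=\langle p_h,[G^T,\phi]z_h\rangle+o(1)\le C\|p_h\|+o(1).$$

Regard grid functions as piecewise constant, and pass to a subsequence. The winds and the diagonals converge uniformly to Lipschitz limits, again called $w$ and $\delta$. The functions $\psi$ converge in $C^1(\overline\Omega)$, so the limit wind has no trapped streamline. The vectors $\xi_h,g_h,z_h$ converge weakly in $L^2$ to $\xi,g,z$. By the discrete Rellich theorem [8], $p_h\to p$ in $L^2$ and $Gp_h\rightharpoonup\nabla p$, where $p\in H^1(\Omega)$ vanishes at the outflow. The last display shows that $p\ne0$.

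Extend $\xi,g,z,p$ by zero to $\mathbb R\times\mathbb T$, and extend $w,\delta$ beyond the ends independently of $x_1$.

*Step 2: the limit equation holds across both ends.* Let $\chi$ be a smooth vector field on $\mathbb R\times\mathbb T$; constants in this step may depend on it. Put

$$\rho=h+\nu,\qquad y_h=\chi\min\{1,\operatorname{dist}(\cdot,\Gamma_0)/\rho\}.$$

By (2.5), $\|y_h\|_V\le C$. Let $\Sigma$ consist of the cells whose centres are within $2\rho$ of $\Gamma_0$. Then $Wy_h=(w\cdot\nabla)\chi+o(1)$ uniformly outside $\Sigma$, and $Wy_h=O(1/\rho)$ in $\Sigma$.

In $\Sigma$ we have $w_1\ge c$. By (2.4) and (2.5), $C|\zeta|_Q^2$ therefore dominates both $\|\zeta\|_{\Gamma_0}^2$ and $\rho$ times the squared $L^2$ norm of the $x_1$-difference quotients of $\zeta$ within $\Sigma$. Summing differences from $\Gamma_0$ gives $\rho^{-1}\int_\Sigma|\zeta|\le C|\zeta|_Q$ for every velocity $\zeta$. With (2.6) we obtain

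$$\langle Qy_h,\zeta\rangle=\langle(w\cdot\nabla)\chi,\zeta\rangle+o(1)\|\zeta\|+O(|\zeta|_Q).$$

In particular $\|Qy_h\|_{Y'}\le C$, so both projections of $y_h$ are bounded in $\|\cdot\|_V$ by (3.6). Now (4.4) and (2.6) give

$$\langle g_h,y_h\rangle=-\langle Qy_h,\xi_h\rangle+o(1)=-\langle(w\cdot\nabla)\chi,\xi_h\rangle+o(1).$$

Since $y_h\to\chi$ in $L^2(\Omega)$ and $\operatorname{div}w=0$ in $\Omega$, it follows that

$$(w\cdot\nabla)\xi=\sum_j\partial_j(w_j\xi)=g\qquad\text{on }\mathbb R\times\mathbb T .\tag{4.5}$$

*Step 3: the case $X=Z$.* Test $G^T\xi_h=0$ with smooth functions. The boundary terms tend to zero because $\|\xi_h\|_{\Gamma_0}\to0$, so $\operatorname{div}\xi=0$ on $\mathbb R\times\mathbb T$. On $U=\{x_1>0\}$ we have $p\in H^1$ and $g=\nabla p$. The divergence of (4.5) is

$$\Delta p=\operatorname{div}\big((\xi\cdot\nabla)w\big).$$

Thus (4.2) holds with $\pi=p$, after lifting to $\mathbb R^d$. Every forward streamline in $U$ reaches $\{x_1>\ell\}$, where $\xi$ and $p$ vanish. Proposition 4.1 gives $p=0$, a contradiction.

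*Step 4: the case $X=Y$.* In the same way, $\operatorname{curl}D\xi_h=0$ gives $\operatorname{curl}(\delta\xi)=0$ on $\mathbb R\times\mathbb T$. Testing $G^Tz_h=0$ with functions that vanish near the outflow gives $\operatorname{div}z=0$ on $U=\{x_1<\ell\}$. Since $\delta\xi$ is curl-free and $g=\delta z$,

$$\nabla(w\cdot\delta\xi)=(w\cdot\nabla)(\delta\xi)+O(|\xi|)=\delta^2z+O(|\xi|).$$

So $\pi=\delta^{-1}w\cdot\xi$ belongs to $H^1$ and satisfies $\nabla\pi=z+O(|\xi|)$. Hence (4.2) holds on $U$. Every backward streamline in $U$ reaches $\{x_1<0\}$, so $\xi=0$ by Proposition 4.1. Then $\nabla p=\delta\xi=0$ in $\Omega$, and $p=0$. This is again a contradiction.

### 4.3 The boundary entries of the diagonal.

Now let $\theta\ne O$, and mark objects built from $D_0$ with a superscript $0$. The space $Z$, the estimate (3.4) and the first half of (4.1) do not involve $D$.

Since $\nu\le Lh$, we have $\|e\|_V\le Ch^{-1/2}\|e\|$ for every $e$. By (2.4) and the Cauchy–Schwarz inequality, $\|Wy\|\le Ch^{-1/2}|y|_Q$. Together with (A3) and (2.6), these give

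$$\|\theta\zeta\|_V+\|\Pi_Z\theta\zeta\|_V\le C|\zeta|_Q,\qquad |\langle Qy,\theta\zeta\rangle|+|\langle Q\theta\zeta,y\rangle|\le C|y|_Q|\zeta|_Q .\tag{4.6}$$

The same holds with $(I+\theta)^{-1}\theta$ in place of $\theta$. So $I+\theta$ maps $Y^0$ onto $Y$, and both it and its inverse are bounded in $\|\cdot\|$ and in $|\cdot|_Q$. The estimate (3.3) follows at once from (4.6).

For $v=(I+\theta)v^0\in Y$, we get

$$\|v\|_V\le C\|Qv^0\|_{(Y^0)'}\le C\|Qv\|_{Y'}+C|v|_Q,\qquad |v|_Q^2\le\|Qv\|_{Y'}\|v\|_V .$$

This gives the second half of (4.1). Finally,

$$\Pi_Yy=(I+\Pi_Z\theta)\Pi_Y^0y,\qquad \Pi_Z\phi v=(I+\Pi_Z\theta)\Pi_Z^0\phi v^0,$$

and $\|Qy\|_{(Y^0)'}\le C\|Qy\|_{Y'}+C|y|_Q$. By (4.6), the estimates (3.5) and (3.6) carry over as well. We conclude:

**Proposition 4.2.** *Under (A1)–(A3), the estimates (3.3)–(3.6) and (4.1) hold.*

## 5 The spectrum of $\widetilde A$ and the convergence of GCR.

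### 5.1 Bounds along the negative real axis.

Let $u\in Z$ and $y=Q^{-1}\Pi_Y^TQu$, so that $Eu=\Pi_Zy$. By (3.3),

$$|\langle Qy,\zeta\rangle|=|\langle Qu,\Pi_Y\zeta\rangle|\le C\|u\|_V\|\Pi_Y\zeta\|_V\quad\text{for all }\zeta.\tag{5.1}$$

By (3.6), both projections of $y$ have energy norm at most $C(\|y\|_V+\|u\|_V)$. By (3.5), so does

$$\Pi_Y\phi y=\phi\Pi_Yy+\Pi_Y\phi\Pi_Zy-\Pi_Z\phi\Pi_Yy.$$

Taking $\zeta=\phi y$ in (5.1) and using (3.4) gives $\|y\|_V\le C\|u\|_V$. Hence $\|T\|_V\le C$.

Next let $t\ge0$ and $f=(T+tI)u$; constants may now depend on $t$. Put

$$y=Q^{-1}\Pi_Z^TQu,\qquad v=\Pi_Yy,\qquad z=u-\frac f{1+t},\qquad a=v-tz .$$

Since $\Pi_Zy=f-tu$, we have $y=a+f/(1+t)$ and $y-u=a-z$. The vector $Qy$ is orthogonal to $Y$, and $Q(y-u)$ is orthogonal to $Z$. With (3.3), this gives

$$\|Qa\|_{Y'}\le C\|f\|_V,\qquad \|Q(a-z)\|_{Z'}=0 .\tag{5.2}$$

For $t=0$ we have $a=v$. Then (4.1) and (3.3) give first $\|v\|_V\le C\|f\|_V$ and then $\|z\|_V\le C\|v\|_V$. Thus

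$$\|T\|_V+\|T^{-1}\|_V\le C .\tag{5.3}$$

For $t>0$, put $\mathcal S=\|v\|_V+\|z\|_V$ and use the identity

$$\langle Qa,\omega a\rangle+t\langle Qz,\omega z\rangle=\langle Qa,\omega v\rangle-t\langle Q(a-z),\omega z\rangle .\tag{5.4}$$

With $\omega=1$, it follows from (2.3), (2.5) and (5.2) that

$$\nu(\|v\|^2+\|z\|^2)\le C(|a|_Q^2+t|z|_Q^2)\le C\|f\|_V\mathcal S .\tag{5.5}$$

As functionals on $Z$, the vectors $Qa$, $Qz$ and $Qv/(1+t)$ coincide. So (3.3) and (5.2) give

$$\|Qa\|_{Z'}\le C\mathcal S,\qquad \|Q(a-z)\|_{Y'}\le C(\|f\|_V+\mathcal S).$$

Now take $\omega=\phi$ in (5.4), and split $\phi v$ and $\phi z$ into their components in $Y$ and $Z$. By (3.4), (5.2), (3.5) with $\varepsilon=1$, and Young's inequality,

$$\mathcal S^2\le C\|f\|_V\mathcal S+C\big(\|\Pi_Z\phi v\|_V^2+\|\Pi_Y\phi z\|_V^2\big).$$

The pair $(z,v)$ depends linearly on $u$. By (3.5) and (5.5), for $u$ in a subspace of codimension at most $C\varepsilon^{-d}$,

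$$\mathcal S^2\le C\|f\|_V\mathcal S+C(\varepsilon+h)\mathcal S^2.$$

If $\varepsilon$ and $h$ are small in terms of $t$, we get $\|u\|_V\le C\|f\|_V$ there. For the other values of $h$, $\dim Z$ is bounded in terms of $t$. So for every $t>0$ there are $c_t>0$ and $m_t$, depending only on $t,L,\Omega$, such that

$$\|(T+tI)u\|_V\ge c_t\|u\|_V\quad\text{on a subspace of }Z\text{ of codimension at most }m_t.\tag{5.6}$$

### 5.2 Linear convergence.

Eigenvalue bounds alone do not control GCR, but (5.3) and (5.6) do. The argument uses the polynomial hull criterion for Krylov methods; see [15].

Suppose that for each $j$ there is a problem satisfying (A1)–(A3) whose matrix $T_j$ has $\|\mathsf p(T_j)\|_V>\frac12$ for all real polynomials of degree at most $j$ with $\mathsf p(0)=1$. Complexify the spaces and fix a free ultrafilter on $\mathbb N$. Let $\mathcal H$ be the Hilbert space ultraproduct: the bounded sequences $(u_j)$, normed by the ultralimit of $\|u_j\|_V$, modulo null sequences.

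The $T_j$ induce an operator $T_\infty$ on $\mathcal H$, and $\|\mathsf p(T_\infty)\|$ is the ultralimit of $\|\mathsf p(T_j)\|_V$ for each polynomial. By (5.3), $T_\infty$ is bounded and invertible. By (5.6), for each $t>0$ the operator $T_\infty+tI$ is bounded below on a closed subspace of finite codimension, so it is semi-Fredholm.

Hence $(-\infty,0]$ lies in the unbounded component of the semi-Fredholm domain of $T_\infty$. A component that meets the resolvent set contains only isolated points of the spectrum [11, §IV.5.6]. So $0$ can be joined to infinity within the resolvent set.

By Runge's theorem there is a polynomial equal to $1$ at $0$ and of modulus less than $1$ on $\sigma(T_\infty)$. A sufficiently high power $\mathsf p$ of it has $\|\mathsf p(T_\infty)\|<\frac12$. Then $\|\mathsf p(T_j)\|_V<\frac12$ for infinitely many $j$. Since $T_j$ is real, this remains true when the coefficients are replaced by their real parts. This contradiction proves the first main result.

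**Theorem 5.1.** *There are $C$, $k_0$ and $h_0>0$, depending only on $L$ and $\Omega$, such that every problem satisfying (A1)–(A3) with $h\le h_0$ has the following properties.*

1. *$\|T\|_V+\|T^{-1}\|_V\le C$, and every $\lambda\in\sigma(\widetilde A)$ satisfies $C^{-1}\le|\lambda|\le C$.*
2. *GCR for the reduced system (2.2), in the inner product of $\|\cdot\|_V$, satisfies*
$$\|r_k\|_V\le2^{-\lfloor k/k_0\rfloor}\|r_0\|_V,$$
*also if it is restarted every $k_0$ steps.*

### 5.3 Clustering and superlinear convergence.

Assume in addition that $\theta=O$ and that $Q-Q_0$ is diagonal with entries at most $L$ in modulus. After adding $D^{-1}(Q-Q_0)$ to $K$, the identity (3.1) holds for $Q$. Therefore

$$E=(I-\Pi_Y)Q^{-1}D\Pi_YK|_Z .\tag{5.7}$$

Moreover, (5.1) holds with $\|u\|$ in place of $\|u\|_V$, so $\|Eu\|_V\le C\|u\|$. From $T^{-1}=I+T^{-1}E$ and (5.3) we get the Euclidean bound $\|E\|+\|T^{-1}\|\le C$.

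We claim that for every $s\ge s_0$, with $s_0$ a large constant, there is a weight $1\le a\le e^{Ls}$ such that

$$\|aEu\|\le\frac{C_1}s\|au\|\quad\text{on a subspace of }Z\text{ of codimension at most }C_1s^d.\tag{5.8}$$

*First let $s(h+\nu)\le c_0$, with $c_0$ small.* Take $a=e^{s\psi}$. For $\omega=a^2$, the innermost sum in (2.4) is $ha^2(-2s\,w\cdot\nabla\psi+O(s^2h))$. So $\langle Wy,a^2y\rangle\ge\frac s2\|ay\|^2$. On each grid edge, with primes denoting values at the other endpoint,

$$(y-y')(a^2y-a'^2y')=(ay-a'y')^2-(a-a')^2yy'.$$

This gives $\langle Hy,a^2y\rangle\ge-Cs^2\|ay\|^2$. Thus $\langle Qy,a^2y\rangle\ge\frac s4\|ay\|^2$, and

$$\|aQ^{-1}a^{-1}\|\le4/s .$$

Also $\|aKa^{-1}\|\le C$, because $K$ is local.

The projector $\Pi_Y$ is not local, and we correct it by a matrix of low rank. Put $\varepsilon=c_1/s$ and

$$\mathcal L=G^TD^{-1}G+\varepsilon^{-2}\mathcal M_\varepsilon,\qquad \Pi'=D^{-1}G\mathcal L^{-1}G^T .$$

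Then $\operatorname{rank}(\Pi_Y-\Pi')\le C\varepsilon^{-d}$. By (2.3),

$$\langle\mathcal Lq,q\rangle\ge c\big(\|Gq\|^2+\varepsilon^{-2}\|q\|^2\big).$$

We now conjugate with $a$, following Combes and Thomas [4]. We have

$$\|a^{\pm1}Ga^{\mp1}-G\|\le Cs,\qquad \|a\mathcal M_\varepsilon a^{-1}-\mathcal M_\varepsilon\|\le Cs\varepsilon .$$

So the forms of $a\mathcal La^{-1}$ and $\mathcal L$ differ by at most $Cc_1(\|Gq\|^2+\varepsilon^{-2}\|q\|^2)$. For a small fixed $c_1$, $a\mathcal La^{-1}$ is therefore coercive in this norm. The norm also dominates $c\|a^{\pm1}Ga^{\mp1}q\|$, so $\|a\Pi'a^{-1}\|\le C$.

Replacing $\Pi_Y$ by $\Pi'$ in (5.7) is a change of rank at most $Cs^d$, and the resulting product has weighted norm at most $C/s$. This proves (5.8) in the first case.

*Now let $s(h+\nu)>c_0$.* Take $a=1$. If $\nu\le h$, then $\dim Z\le Cs^d$ and there is nothing to prove. If $\nu>h$, put $y=Q^{-1}D\Pi_YKu$ and impose $\mathcal M_{1/s}y=0$. By (2.3) and (2.5),

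$$\|y\|^2\le\frac{C}{\nu s^2}\langle Qy,y\rangle\le\frac Cs\|u\|\,\|y\|,$$

which proves (5.8) again.

Let $\sigma_j$ denote the singular values, in decreasing order, for the norm $\|a\,\cdot\|$ on $Z$. We may assume $s_0\ge2C_1$. All singular values of $E$ and $T^{-1}$ are at most $Ce^{Ls}$. For $j>C_1s^d$, (5.8) gives $\sigma_j(E)\le C_1/s$ and $\sigma_j(T^{-1})\le2$. Choosing $s=s_0k^{1/(d+1)}$, we obtain for $k\le\dim Z$

$$\prod_{j\le k}\sigma_j(E)\le e^{Cs^{d+1}}(C_1/s)^k\le\big(Ck^{-1/(d+1)}\big)^k,\qquad \prod_{j\le k}\sigma_j(T^{-1})\le C^k .$$

By Weyl's inequality, the first product bounds the $k$-th power of the $k$-th largest eigenvalue modulus of $E$.

For the residual we use Moret's bound [14]: the relative minimal residual after $k$ steps is at most $\prod_{j\le k}\sigma_j(E)\sigma_j(T^{-1})$. Indeed, if the residual is nonzero, its norm equals

$$\frac{\|r_0\wedge Er_0\wedge ETr_0\wedge\dots\wedge ET^{k-1}r_0\|}{\|Tr_0\wedge\dots\wedge T^kr_0\|}.$$

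We apply this in the weighted norm. Returning to the Euclidean norm costs a factor $e^{Ls}\le C^k$. This gives the second main result.

**Theorem 5.2.** *Assume (A1)–(A3) with $\theta=O$ and $h\le h_0$, and let $Q-Q_0$ be diagonal with entries at most $L$ in modulus. With a constant $C$ depending only on $L$ and $\Omega$:*

1. *the eigenvalues of $\widetilde A$, counted with multiplicity and ordered by decreasing distance from $1$, satisfy*
$$|\lambda_k|\ge C^{-1},\qquad|\lambda_k-1|\le Ck^{-1/(d+1)};$$
2. *GCR for the reduced system (2.2), in the Euclidean inner product, satisfies*
$$\|r_k\|\le\big(Ck^{-1/(d+1)}\big)^k\|r_0\|\qquad(k\ge1).$$

*Remark 5.1.* In the notation of [13], $T$ is similar to $\widehat{M_{22}}M_{22}=I-\widehat{M_{21}}M_{12}$. The Schur complement preconditioned by BFBt with scaling $D$ is similar to $M_{11}\widehat{M_{11}}=I-M_{12}\widehat{M_{21}}$. The two have the same eigenvalues other than $1$. So the eigenvalue bounds of both theorems also hold for the preconditioners of [5, 6].

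### 5.4 The full system.

We restore the scale $\kappa$. Let $\mathcal E_1$ be the first block row of (2.1), and let $\iota u=(u,0)$. Then $\mathcal E_1P^{-1}A=T\mathcal E_1$ and $\mathcal E^2=\mathcal E\iota\mathcal E_1$. So every polynomial $\mathsf p$ satisfies

$$(I-\widetilde A)^2\,\mathsf p(\widetilde A)=(A\mathcal E\iota)\ \mathsf p(T)\ (T^{-1}\mathcal E_1P^{-1}).$$

The outer factors are fixed sums of products of $Q^{\pm1},D^{\pm1},G,G^T,R^{-1},T^{-1}$. Each of these has Euclidean norm at most $Ch^{-2}$. Moreover $\|y\|\le\|y\|_V\le Ch^{-1}\|y\|$. Choosing for $\mathsf p$ the GCR polynomial of $T$ for the starting vector $T^{-1}\mathcal E_1P^{-1}r_0$, we obtain:

**Corollary 5.3.** *There is an absolute constant $N$ such that GCR-SIMPLER for (1.1), in the Euclidean inner product, satisfies*

1. *$\|r_{k+2}\|\le Ch^{-N}2^{-k/k_0}\|r_0\|$ under the assumptions of Theorem 5.1;*
2. *$\|r_{k+2}\|\le h^{-N}\big(Ck^{-1/(d+1)}\big)^k\|r_0\|$, for $k\ge1$, under those of Theorem 5.2.*

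*In both cases $O(\log(1/(h\varepsilon)))$ steps reduce the residual by a factor $\varepsilon$, uniformly over the admissible viscosities.*

## 6 Examples.

We check the assumptions for the usual discretizations, enlarging $L$ where necessary. The wind is as in (A1). The usual fluxes satisfy (A1): they are averages of cell-face fluxes of $w$, completed by conservation at the outflow. Take for $D_0$ the central coefficient of the stencil,

$$\frac1h\sum_{x'\sim x}f_i(x',x)^++\frac{2d\nu}{h^2}=\frac1h\sum_j|w_j(x)|+\frac{2d\nu}{h^2}+O(1).$$

It agrees with $\operatorname{diag}(Q_0)$ away from the boundary. Since $|w|\ge c$, it satisfies (A3) with $\kappa=(h+\nu)/h^2$. The choice $D_0=I$, which corresponds to MSIMPLER [18], is admissible too.

**Example 6.1.** *Flux inflow, parallel outflow, periodic or free-slip sides.*

Let $Q=Q_0$ and $D=D_0$. At the inflow, the normal velocity and the total flux of tangential momentum are prescribed. At the outflow, the tangential velocity and $\nu\partial_1u_1-p$ are prescribed. Theorem 5.2 applies for all $\nu\in[0,1]$.

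Consider next a rectangular channel with free-slip walls, to which the wind is tangent. Reflect the wind across the walls. The matrices of the walled problem are the restrictions of the periodic ones to the invariant subspace of reflection-symmetric fields. All the bounds pass to such a restriction.

**Example 6.2.** *Dirichlet inflow, Neumann outflow and, for $d=2$, Dirichlet side walls.*

Let $\nu\le Lh$, so that the cell Péclet number is bounded below. For the tangential components, a Dirichlet inflow adds $2\nu/h^2$ to the diagonal in the first layer. A Neumann outflow subtracts $\nu/h^2$ in the last layer. The viscous form remains nonnegative, and the changes are bounded by $C\|y\|_{\Gamma_0}^2\le C\langle Wy,y\rangle$. So they define an admissible $Q_1$.

For $d=2$, Dirichlet side walls add $2\nu/h^2$ to the diagonal for $y_1$ in the adjacent rows. After reflection this is a term $Q_w$ with $\gamma=2\nu/h$. The wind must be tangent to the walls and nonzero on them.

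Thus Theorem 5.1 applies with $D=D_0$. For periodic sides or Dirichlet walls it also applies with the exact choice $D=\operatorname{diag}(Q)$ of [13]. Indeed, $\theta$ is then $O(\nu/h)$ and acts only on $\Gamma_0$ and on $y_1$ in $\Gamma_w$, so $\|\theta y\|^2\le Ch|y|_Q^2$.

If $\nu\le Lh^2$, all these diagonal changes are $O(1)$. Then Theorem 5.2 applies as well, with $D=\operatorname{diag}(Q)$.

**Example 6.3.** *Comparison with SIMPLE.*

Let $w=e_1$, $\nu=0$ and $D=\operatorname{diag}(Q)=h^{-1}I$. Then $Q=-G_1^T$ on each component, so $QZ\subset Z$ and $T=I$. By Section 5.4, GCR-SIMPLER terminates within three steps.

Consider residuals whose only nonzero component is the first velocity component, and which depend only on $x_1$. These lie in $Y$. By formula (2.3) of [13], the SIMPLE preconditioned matrix $AB_RM_R^{-1}$ acts on them as $DQ^{-1}$. This is cumulative summation over the $n_1=\ell/h$ layers.

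Let $r_0$ be the indicator of the first layer. Then $\|r_k\|$ is the distance from $r_0$ to the polynomials of degree less than $k$ in $x_1$. The orthonormal discrete Chebyshev polynomial of degree $j$ on $n_1$ points has squared endpoint value

$$\frac{2j+1}{n_1}\prod_{i=1}^j\frac{n_1-i}{n_1+i}\le\frac{2j+1}{n_1}.$$

Hence GCR-SIMPLE satisfies $\|r_k\|^2\ge(1-k^2h/\ell)\|r_0\|^2$. So no analogue of Corollary 5.3 holds for SIMPLE.

## 7 Concluding remarks.

For channel flows without trapped streamlines, the properties that Li and Vuik observed in [13] hold uniformly in the mesh size and the viscosity. Under the conditions of Example 6.1, the SIMPLER eigenvalues stay away from the origin, only boundedly many lie outside any disc about $1$, and GCR converges superlinearly. Under the conditions of Example 6.2, the eigenvalue bounds and a linear rate remain uniform as long as the cell Péclet number is bounded below.

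The constants come in part from compactness arguments and are not explicit, and we do not claim that the exponent $1/(d+1)$ is optimal. Recirculating winds, stretched grids and inexact inner solves are not covered. Neither are winds that vanish on a wall, such as Poiseuille flow, since their travel time is unbounded.

## References

[1] B. Ayuso and L. D. Marini, Discontinuous Galerkin methods for advection-diffusion-reaction problems, SIAM J. Numer. Anal., 47(2009), pp.1391-1420.

[2] M. Benzi and M. A. Olshanskii, Field-of-values convergence analysis of augmented Lagrangian preconditioners for the linearized Navier-Stokes problem, SIAM J. Numer. Anal., 49(2011), pp.770-788.

[3] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, Ann. Inst. Fourier, 19(1969), pp.277-304.

[4] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys., 34(1973), pp.251-270.

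[5] H. C. Elman, Preconditioning for the steady-state Navier-Stokes equations with low viscosity, SIAM J. Sci. Comput., 20(1999), pp.1299-1316.

[6] H. C. Elman, V. E. Howle, J. Shadid, R. Shuttleworth, and R. Tuminaro, Block preconditioners based on approximate commutators, SIAM J. Sci. Comput., 27(2006), pp.1651-1668.

[7] H. C. Elman and R. S. Tuminaro, Boundary conditions in approximate commutator preconditioners for the Navier-Stokes equations, Electron. Trans. Numer. Anal., 35(2009), pp.257-280.

[8] R. Eymard, T. Gallouët, and R. Herbin, Finite volume methods, in Handbook of Numerical Analysis VII, North-Holland, Amsterdam, 2000.

[9] P. E. Farrell, L. Mitchell, and F. Wechsung, An augmented Lagrangian preconditioner for the 3D stationary incompressible Navier-Stokes equations at high Reynolds number, SIAM J. Sci. Comput., 41(2019), pp.A3073-A3096.

[10] O. Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, Int. Math. Res. Not., 2003, no.16, pp.883-913.

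[11] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.

[12] J. Le Rousseau and G. Lebeau, On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations, ESAIM Control Optim. Calc. Var., 18(2012), pp.712-747.

[13] C. Li and C. Vuik, Some results on the eigenvalue analysis of a SIMPLER preconditioned matrix, Report 03-08, Delft University of Technology, 2003.

[14] I. Moret, A note on the superlinear convergence of GMRES, SIAM J. Numer. Anal., 34(1997), pp.513-516.

[15] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

[16] M. A. Olshanskii and Yu. V. Vassilevski, Pressure Schur complement preconditioners for the discrete Oseen problem, SIAM J. Sci. Comput., 29(2007), pp.2686-2704.

[17] S. V. Patankar, Numerical Heat Transfer and Fluid Flow, McGraw-Hill, New York, 1980.

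[18] M. ur Rehman, C. Vuik, and G. Segal, SIMPLE-type preconditioners for the Oseen problem, Int. J. Numer. Methods Fluids, 61(2009), pp.432-452.

[19] C. Vuik, A. Saghir, and G. P. Boerstoel, The Krylov accelerated SIMPLE(R) method for flow problems in industrial furnaces, Int. J. Numer. Methods Fluids, 33(2000), pp.1027-1040.
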